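\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\EX}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bn}{\boldsymbol{\nu}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Variance Bounds for Schatten Norm Estimation\\ with Gaussian Sketching Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The estimator of Kong and Valiant approximates the $2p$-th power of the Schatten $2p$-norm of a matrix with $d$ columns from its products with $n$ random vectors. The known upper bounds on its variance lose factors that are at least exponential in $p$. For Gaussian vectors we prove upper and lower bounds that agree, for every matrix, after $n$ is multiplied by $2e$. We determine the worst-case relative variance within an absolute constant for all $n$, $p$ and $d$, and within a factor $1+o(1)$, uniformly in $p$ and $d$, as $p^2/n\to0$. Consequently, relative standard deviation $\eps$ is reached with a number of vectors of exact order $p^2\eps^{-2}+p(1+p/\log d)\,d^{1-2/p}\eps^{-2/p}$.
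\end{abstract}

\section{Introduction}

Let $B$ be a real matrix with $d\ge2$ columns, let $\bS=B^\top B$, and let $p\ge2$ be an integer. The Schatten $2p$-norm of $B$ is given by $\|B\|_{2p}^{2p}=\tr(\bS^p)$. Suppose that we observe only $BX_1,\dots,BX_n$, where $n\ge p$ and the $X_i$ are independent random vectors with $\EX[X_iX_i^\top]=I_d$. Building on Li, Nguyen and Woodruff~\cite{LNW}, Kong and Valiant~\cite{KV} proposed the unbiased and efficiently computable estimator
\[
V=\binom np^{-1}\sum_{i_1<\dots<i_p}(X_{i_1}^\top\bS X_{i_2})(X_{i_2}^\top\bS X_{i_3})\cdots(X_{i_p}^\top\bS X_{i_1})
\]
of $\tr(\bS^p)$. For independent centered entries with fourth moments at most $\kappa$, they bounded the \emph{relative variance} $\Var(V)/\tr^2(\bS^p)$ by
\[
2^{12p}p^{6p}\kappa^p\max\Big\{\frac{d^{p-2}}{n^p},\frac{d^{1/2-1/p}}{n}\Big\}.
\]
For standard Gaussian vectors, Horesh, Kalantzis, Lu and Nowicki~\cite[Theorem 5.2]{HKLN} gave a much smaller bound, whose dimension-dependent terms are
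\begin{equation}\label{eq:HKLN}
\frac{2}{3d^2}\Big[\Big(1+\frac{3pd}{n}\Big)^p-1-\frac{3p^2d}{n}\Big]+\frac{d-1}{3d^2}\Big(\frac{12pd}{n}\Big)^{p/2}.
\end{equation}
The dependence on $p$ matters because applications use moments whose order grows with the dimension; see, for example,~\cite{Yang}.

In this paper we replace these bounds by sharp ones. The first result concerns an individual matrix. Let $\lambda\in\mathbb R^d$ be the vector of eigenvalues of $\bS$, let $\Lambda=\operatorname{diag}(\lambda)$, and put
\[
\Psi_{\bS}(z)=\tr\big[(\Lambda^2+z\lambda\lambda^\top)^p\big]-\tr(\Lambda^{2p}).
\]
Theorem~\ref{thm:each} shows that, for Gaussian vectors,
\[
2\,\Psi_{\bS}\Big(\frac{p}{en}\Big)\le\Var(V)\le\Psi_{\bS}\Big(\frac{2p}{n}\Big),
\]
and that the constants $1/e$ and $2$ in the arguments are optimal. It also covers non-Gaussian vectors.

Our main results concern the largest relative variance $R=R(n,p,d)$ over all nonzero positive semidefinite $d\times d$ matrices $\bS$, with Gaussian vectors. This is the best possible bound that depends on $n,p,d$ alone. Let $R_1$ and $R_I$ be the relative variances for a matrix of rank one and for the identity; both are given explicitly in~\eqref{eq:R1RI}. Theorem~\ref{thm:worst} states that
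\[
\max\{R_1,R_I\}\le R\le 3R_1+66R_I\qquad\text{for all }n\ge p\ge2,\ d\ge2.
\]
Since $R_1\ge2p^2/n$, the quantity $R$ can tend to zero only if $p^2/n$ does. Under that condition alone, Theorem~\ref{thm:sharp} gives
\begin{equation}\label{eq:main}
R=(1+o(1))\max\Big\{\frac{p^2}{n}\cdot\frac{2-\rho_*}{1-\rho_*},\ R_I\Big\},
\quad\text{where}\quad
\rho=\frac{p\,d^{1-2/p}}{2n(1-d^{-1/p})},\quad \rho_*=\min\{\rho,\tfrac12\}.
\end{equation}
For fixed $p$ this becomes $R\sim\max\{2p^2/n,\ p!\,d^{p-2}/n^p\}$, uniformly in $d$. For growing $p$ there is a further regime, in which one large eigenvalue above a flat spectrum is worse than both rank one and the identity. Corollary~\ref{cor:size} deduces the number of vectors stated in the abstract. In comparison, when $d\gg n\gg p^2$ and $p\ge3$ is fixed, the first term of~\eqref{eq:HKLN} is too large by the factor $\frac23(3p)^p/p!$. The second term requires $n$ of order $d^{1-2/p}\eps^{-4/p}$, where our result has $d^{1-2/p}\eps^{-2/p}$. All our lower bounds are for the estimator $V$; we make no claim about other estimators.

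The closest earlier works are~\cite{HKLN} and that of Chu and Cortinovis~\cite{CC}. The latter proves $\Var(V)=2p^2\tr(\bS^{2p})/n+O(n^{-2})$ for fixed $\bS$ and $p$, together with an upper bound in terms of several Schatten norms. With H\"older's inequality, that bound yields the right order of $R$ for fixed $p$. For $p\ge3$, however, it contains $\binom np^{-1}\tr^p(\bS^2)$ with coefficient $p^p$, whereas the true coefficient is $1$. The expansion in~\cite{CC} also shows that the bound printed in the arXiv version of~\cite{HKLN} needs an additional term of order $p^2/n$: for fixed $d$ and $p\ge3$ it is $O(n^{-3/2})$. We therefore derive the variance afresh. From both papers we take the idea of cutting two cycles at their common indices and expressing the result through traces of powers of $\bS$. We combine it with Hoeffding's orthogonal decomposition~\cite{H48}, which was recently applied to trace estimators in a quantum setting in~\cite{Song}. The gain comes from averaging over the lengths of the pieces, where the earlier bounds take the worst lengths.

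\section{Preliminaries and Notations}

Throughout, $n\ge p\ge2$ and $d\ge2$, and the $X_i$ are standard Gaussian unless stated otherwise. We write $(u)_q=u(u-1)\cdots(u-q+1)$ and
\[
s_a=\tr(\bS^a),\qquad \delta=p^2/n,\qquad t=d^{-1/p}.
\]
If $s_p=1$, then H\"older's inequality and $\lambda_\nu\le1$ give
\begin{equation}\label{eq:holder}
s_a\le d\,t^a\quad(0<a\le p),\qquad s_a\le1\quad(a\ge p).
\end{equation}
For $0\le q,j\le p$ define
\[
a_q=\binom pq^2\binom nq^{-1}=\frac{(p)_q^2}{q!\,(n)_q},\qquad
b_j=\sum_{q=j}^p\binom qj a_q,\qquad\text{and let}\quad H=\sum_{j=2}^pb_jd^{j-2}.
\]
We have $(p-i)/(n-i)\le p/n$ and $b_j/a_j=\sum_{i=0}^{p-j}(p-j)_i^2/(i!\,(n-j)_i)$. Hence
\begin{equation}\label{eq:ab}
\binom pq\frac{(p)_q}{n^q}\le a_q\le\binom pq\Big(\frac pn\Big)^q\le\frac{\delta^q}{q!},
\qquad a_j\le b_j\le e^{\delta}a_j .
\end{equation}

\begin{defn}
Let $1\le q\le p$. A \emph{$q$-triple} $(\gamma,\sigma,\tau)$ consists of two $p$-subsets $\sigma,\tau$ of $[n]$ and a $q$-subset $\gamma\subseteq\sigma\cap\tau$. Arrange $[n]$ on a circle and list $\gamma$ in cyclic order as $\gamma_1,\dots,\gamma_q$, from some starting element. Let $k_i$ and $m_i$ count the elements of $\sigma$ and $\tau$ in the arc $[\gamma_i,\gamma_{i+1})$. Here $\gamma_{q+1}=\gamma_1$, and the arc is the whole circle if $q=1$. The \emph{gaps} are $\ell_i=k_i+m_i$, and the \emph{extra overlap} is $r=|\sigma\cap\tau|-q$. The symbols $\EX_q$ and $\PR_q$ refer to a uniformly chosen $q$-triple with a uniformly chosen starting element.
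\end{defn}

\begin{example}
For $\sigma=\{1,2,4,6,7\}$, $\tau=\{2,3,4,6,8\}$ and $\gamma=(2,6)$, we get $k=(2,3)$, $m=(3,2)$, $\ell=(5,5)$ and $r=1$.
\end{example}

The gaps always add up to $2p$. The number of $q$-triples is $\binom nq\binom{n-q}{p-q}^2=a_q\binom np^2$. There are $2^r$ sets between $\gamma$ and $\sigma\cap\tau$, so double counting gives
\begin{equation}\label{eq:bj}
b_j=a_j\,\EX_j[2^r]\quad(j\ge1),\qquad j!\,b_j=\EX\big[(Q)_j2^{Q-j}\big]\quad(j\ge0),
\end{equation}
where $Q$ is the size of the intersection of two independent uniform $p$-subsets of $[n]$.

We realize $\PR_q$ by the following \emph{circle model}. Take $\gamma=\{1,\dots,q\}$, and let $\sigma,\tau$ be independent uniform $p$-subsets of $[n]$ containing $\gamma$. Independently, place the labels $1,\dots,n$ at independent uniform points $U_1,\dots,U_n$ of the circle $[0,1)$. Start the list at the label $1$, and rename each label by the rank of its position. Given $U=(U_1,\dots,U_n)$, the vectors $k$ and $m$ are independent and identically distributed.

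\begin{lem}\label{lem:gaps}
Under $\PR_q$, given $r$, each of $k$ and $m$ is uniform on the $\binom{p-1}{q-1}$ compositions of $p$ into $q$ positive parts. Given $r=0$, the vector $\ell$ is uniform on the $\binom{2p-q-1}{q-1}$ compositions of $2p$ into $q$ parts of size at least $2$. If $q=h+1\ge2$, $N=\ell_1+\dots+\ell_h$ and $0<w<1$, then
\begin{equation}\label{eq:gf}
\EX_q[w^N\mid r]\le\binom{p-1}{h}^{-1}\Big(\frac{w^2}{1-w^2}\Big)^h,\qquad
\EX_q[w^N\mid r=0]\le\binom{2p-q-1}{h}^{-1}\Big(\frac{w^2}{1-w}\Big)^h .
\end{equation}
The statements given $r=0$ assume $n\ge2p-q$.
\end{lem}

\begin{proof}
Condition on the label sets $\sigma,\tau$ in the circle model. Read from the label $1$, the other $p-1$ labels of $\sigma$ appear in uniformly random order. The places of the labels $2,\dots,q$ thus form a uniform $(q-1)$-subset of $[p-1]$, which says that $k$ is uniform. The same holds for $m$. If $r=0$, this argument applied to $\sigma\cup\tau$ shows that $(\ell_i-1)_i$ is a uniform composition of $2p-q$.

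For the first inequality, use $2w^N\le w^{2(k_1+\dots+k_h)}+w^{2(m_1+\dots+m_h)}$. A composition is determined by its first $h$ parts, and we may extend the sum over each of them to all positive integers. For the second inequality, extend the sums over $\ell_1,\dots,\ell_h$ to all integers at least $2$.
\end{proof}

\section{Centered Trace Lemma}

Put $Y_i=X_iX_i^\top-I_d$. Let $k,m$ be compositions of $p$ into $q$ parts, and let $\ell=k+m$. A nonempty set $J\subseteq[q]$ cuts the cyclic sequence $1,\dots,q$ into blocks, each beginning at an element of $J$. Define
\[
\Pi_J=\prod_{\text{blocks }C}s_{\sum_{i\in C}\ell_i}\quad(J\ne\emptyset),\qquad
\Pi_\emptyset=\begin{cases}s_{2p},&q\text{ odd},\\ s_\alpha s_{2p-\alpha},&q\text{ even},\end{cases}
\]
where $\alpha=k_1+m_2+k_3+m_4+\cdots$ has $q$ terms.

\begin{lem}\label{lem:trace}
We have
\[
\EX\big[\tr(Y_1\bS^{k_1}\cdots Y_q\bS^{k_q})\,\tr(Y_1\bS^{m_1}\cdots Y_q\bS^{m_q})\big]=\sum_{J\subseteq[q]}\Pi_J .
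\]
\end{lem}

\begin{proof}
By rotation invariance we may take $\bS=\Lambda$. Let $F$ be the operator that exchanges the two factors of $\mathbb R^d\otimes\mathbb R^d$, and let $\omega=\sum_\nu e_\nu\otimes e_\nu$. The Gaussian fourth moment formula says that $\EX[Y_i\otimes Y_i]=\omega\omega^\top+F$. By independence, the left side equals
\[
\tr\prod_{i=1}^q(\omega\omega^\top+F)(\Lambda^{k_i}\otimes\Lambda^{m_i}).
\]
Expand the product, and let $J$ be the set of places at which $\omega\omega^\top$ is chosen. The vector $e_\nu\otimes e_\nu$ is fixed by $F$, and $\Lambda^{k_i}\otimes\Lambda^{m_i}$ multiplies it by $\lambda_\nu^{\ell_i}$. So, for $J\ne\emptyset$, the trace factors over the blocks and equals $\Pi_J$. For $J=\emptyset$, moving every $F$ to one side gives $\tr[F^q(\Lambda^\alpha\otimes\Lambda^{2p-\alpha})]=\Pi_\emptyset$.
\end{proof}

Next we compare the averages of these terms with
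\[
G_q=\EX_q\prod_{i=1}^qs_{\ell_i}\qquad\text{and}\qquad \overline G_q=\EX_q\prod_{i=1}^qs_{2k_i}.
\]

\begin{lem}\label{lem:G}
For every $J\subseteq[q]$ we have $0\le\EX_q\Pi_J\le G_q$, with equality on the right for $J=[q]$. Moreover,
\[
\binom{p-1}{q-1}\binom{2p-q-1}{q-1}^{-1}\overline G_q\le G_q\le\overline G_q .
\]
\end{lem}

\begin{proof}
For $\bn\in[d]^q$ put $g_{\bn}(k)=\prod_i\lambda_{\nu_i}^{k_i}$ and $\bar g_{\bn}=\EX_q[g_{\bn}(k)\mid U]$. Since $\prod_is_{\ell_i}=\sum_{\bn}g_{\bn}(k)g_{\bn}(m)$, we have
\[
G_q=\sum_{\bn}\EX_q[\bar g_{\bn}^{\,2}].
\]
If $J\ne\emptyset$ or $q$ is odd, then $\Pi_J\le\prod_is_{\ell_i}$ because $s_{a+b}\le s_as_b$. If $q$ is even, the Cauchy--Schwarz inequality gives
\[
\EX_q[\Pi_\emptyset\mid U]=\sum_{\nu,\nu'}\bar g_{(\nu,\nu',\dots,\nu,\nu')}\,\bar g_{(\nu',\nu,\dots,\nu',\nu)}\le\sum_{\bn}\bar g_{\bn}^{\,2}.
\]
This proves the first assertion. Two applications of Jensen's inequality give
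\[
\sum_{\bn}\EX_q\Big[\big(\EX_q[g_{\bn}(k)\mid U_1,\dots,U_q]\big)^2\Big]\le G_q\le\sum_{\bn}\EX_q[g_{\bn}(k)^2]=\overline G_q .
\]
Given $U_1,\dots,U_q$, the other $p-q$ points of $\sigma$ are independent and uniform. The left side is therefore the mean of $\prod_is_{\ell_i}$ when $\sigma\setminus\gamma$ and $\tau\setminus\gamma$ consist of $2(p-q)$ independent uniform points. This does not depend on $n$. By the case $r=0$ of Lemma~\ref{lem:gaps}, it is the average of $\prod_is_{\ell_i}$ over all compositions of $2p$ into $q$ parts of size at least $2$. Keeping only the compositions with all parts even gives the lower bound.
\end{proof}

\section{Recursion Structure of the Overlap Weights}

\subsection{Calculations of $b_j$}

Put $x=b_1/(pb_0)$ and $y=xd$.

\begin{lem}\label{lem:b}
For $0\le h\le p-1$,
\[
\frac{(p-1)_h^2}{p^h}\,x^h\le\frac{(h+1)!\,b_{h+1}}{b_1}\le(p-1)_h\,x^h .
\]
\end{lem}

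\begin{proof}
Let $f_j=\sum_q(q)_ja_q$, so that $f_j=j!\,b_j$ for $j\le p$ and $f_{p+1}=0$. With $a_{p+1}=0$, we have $(q+1)(n-q)a_{q+1}=(p-q)^2a_q$ for $0\le q\le p$. Multiplying by $(q)_j$ and summing over $q$ gives
\[
(n-j)f_{j+1}-f_{j+2}=(p-j)^2f_j-(2p-2j-1)f_{j+1}+f_{j+2}.
\]
Put $\beta_j=f_{j+1}/f_j$, so that $\beta_p=0$. For $j<p$ put $x_j=\beta_j/(p-j)$ and $\Delta_j=(p-j)/x_j$. The recursion becomes
\[
\Delta_j=n+2p-3j-1-2\beta_{j+1}.
\]
Also $0<x_j\le\frac12$, by~\eqref{eq:bj} and $Q\le p$.

We prove by downward induction that
\begin{equation}\label{eq:ind}
x_j\le\beta_j-\beta_{j+1}\le2x_j ,
\end{equation}
and along the way that $x_j$ and $\Delta_j$ are nonincreasing in $j$. For $j=p-1$, \eqref{eq:ind} is immediate. Suppose that it holds for $j+1$. Since $\Delta_j-\Delta_{j+1}=3-2(\beta_{j+1}-\beta_{j+2})$,
\[
0<3-4x_{j+1}\le\Delta_j-\Delta_{j+1}\le3-2x_{j+1}\le1/x_{j+1}.
\]
Thus $\Delta_{j+1}\le\Delta_j\le(p-j)/x_{j+1}$, and so $x_{j+1}\le x_j$. With $u=p-j$ it follows that
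\[
(u-2)x_j\le\frac{(u-1)^2}{\Delta_j}\le\beta_{j+1}\le(u-1)x_j .
\]
As $\beta_j=ux_j$, this is~\eqref{eq:ind} for $j$.

Since $x_0=x$, the two monotonicity properties give $(p-j)^2x/p\le\beta_j\le(p-j)x$. Multiply these inequalities over $j=1,\dots,h$.
\end{proof}

\begin{lem}\label{lem:H}
For $0<c<2$, let $C_c=9\max_{h\ge1}(h+1)(c/2)^h$. Then
\[
\frac{b_1}{d}(1+cy)^{p/2}\le\frac{b_1}{d}+C_cH .
\]
\end{lem}

\begin{proof}
The derivative of $(1+u)^{p/2}$ of order $\lceil p/2\rceil+1$ is nonpositive for $u\ge0$. By Taylor's theorem,
\[
(1+cy)^{p/2}\le1+\sum_{h=1}^{\lceil p/2\rceil}\frac{(cy/2)^h}{h!}\prod_{i=0}^{h-1}(p-2i).
\]
In this range $h\le2p/3$ and $0<p-2i\le(p-i)^2/p$. The product is therefore at most $(p)_h^2/p^h\le9(p-1)_h^2/p^h$. By Lemma~\ref{lem:b}, the $h$-th term multiplied by $b_1/d$ is at most $9(h+1)(c/2)^h\,b_{h+1}d^{h-1}$. Sum over $h$.
\end{proof}

\subsection{Calculations for a Long Gap}

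Let $s_p=1$ and $j\ge2$. If all $j$ gaps are at most $p$, then $\prod_is_{\ell_i}\le d^{j-2}$ by~\eqref{eq:holder}. Otherwise exactly one gap exceeds $p$, and the product can be much larger. We control this case on average. By cyclic symmetry,
\[
L_j:=a_j\,\EX_j\Big[2^r\prod_is_{\ell_i};\ \max_i\ell_i>p\Big]=j\,a_j\,\EX_j\Big[2^r\prod_is_{\ell_i};\ \ell_j>p\Big].
\]
With $h=j-1$ and $N=\ell_1+\dots+\ell_h$, \eqref{eq:holder} gives
\begin{equation}\label{eq:long}
\prod_is_{\ell_i}\le s_{\ell_j}\,d^ht^N\le d^ht^N\qquad\text{when }\ell_j>p .
\end{equation}

\begin{lem}\label{lem:L}
If $s_p=1$, then $L_j\le(2/3)^{j-1}(b_1+16H)$ for $2\le j\le p$.
\end{lem}

\begin{proof}
Let $v=\max\{t^{-2}-1,\ 3y/2\}$. When $\ell_j>p$ we have $N<p$, so
\[
d^ht^N=d^{h-1}t^{N-p}\le d^{h-1}(1+v)^{(p-N)/2}.
\]
Apply the first inequality of~\eqref{eq:gf} with $w=(1+v)^{-1/2}$, then~\eqref{eq:bj} and Lemma~\ref{lem:b}:
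\[
L_j\le j\,b_j\,d^{h-1}(1+v)^{p/2}\binom{p-1}{h}^{-1}v^{-h}\le\frac{b_1}{d}(1+v)^{p/2}\Big(\frac yv\Big)^h .
\]
Here $y/v\le2/3$. If $v=t^{-2}-1$, the factor $b_1d^{-1}(1+v)^{p/2}$ equals $b_1$. Otherwise Lemma~\ref{lem:H} applies, with $C_{3/2}=243/16<16$.
\end{proof}

\section{Main Results}

\subsection{Calculations of the Variance}

\begin{thm}[Representation of the variance]\label{thm:rep}
For $1\le q\le p$ let
\[
\Gamma_q=a_q\sum_{J\subseteq[q]}\EX_q\Pi_J,\qquad
D_q=a_q\,\EX_q\Big[2^r\prod_{i=1}^qs_{\ell_i}\Big],\qquad
\Phi_q=a_q\,\EX_q\Pi_\emptyset .
\]
Then
\[
\Var(V)=\sum_{q=1}^p\Gamma_q=\sum_{q=1}^p(D_q+\Phi_q).
\]
Moreover, $\Gamma_1=2\delta s_{2p}$, $\ a_qG_q\le\Gamma_q\le2^qa_qG_q$, and $0\le\Phi_q\le D_q$.
\end{thm}

\begin{proof}
The summand of $V$ indexed by $\sigma$ is $\tr\prod_{i\in\sigma}(I_d+Y_i)\bS$, with the factors in increasing order. Expanding gives the Hoeffding decomposition
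\begin{equation}\label{eq:hoeff}
V=s_p+\sum_{1\le|\gamma|\le p}V_\gamma,\qquad
V_\gamma=\binom np^{-1}\sum_{\sigma\supseteq\gamma}\tr(Y_{\gamma_1}\bS^{k_1}\cdots Y_{\gamma_q}\bS^{k_q}),\quad q=|\gamma| .
\end{equation}
The $Y_i$ are independent and centered, so the $V_\gamma$ are centered and uncorrelated. Lemma~\ref{lem:trace} and the count of $q$-triples give $\sum_{|\gamma|=q}\EX V_\gamma^2=\Gamma_q$.

A nonempty $J$ selects a subset $\gamma'\subseteq\gamma$, and $\Pi_J$ is the product of the $s_{\ell_i}$ over the gaps of $(\gamma',\sigma,\tau)$. A triple $(\gamma',\sigma,\tau)$ with extra overlap $r$ arises from exactly $2^r$ sets $\gamma$. Regrouping gives the second formula. The value of $\Gamma_1$ is immediate, and the inequalities follow from Lemma~\ref{lem:G} and $a_qG_q\le D_q$.
\end{proof}

In particular, the relative variances for rank one and for the identity are
\begin{equation}\label{eq:R1RI}
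R_1=\sum_{q=1}^p2^qa_q,\qquad
R_I=\frac1{d^2}\sum_{q=1}^pa_q\big[(d+1)^q-1\big]+\frac1d\sum_{q\text{ odd}}a_q+\sum_{q\ge2\text{ even}}a_q .
\end{equation}
Since $2^q\ge2q$, we have $R_1\ge2b_1\ge2\delta$. For $\bS=tI_d$ we have $s_p=1$ and $D_j=b_jd^{j-2}$, so $R_I\ge H$.

\subsection{Bounds on the Variance}

\begin{example}
For $p=2$, Theorem~\ref{thm:rep} gives
\[
\Var(V)=\frac{8s_4}{n}+\frac{4(s_2^2+s_4)}{n(n-1)} .
\]
Hence $R=8/(n-1)$, in agreement with~\cite[Example 2]{HKLN}. In this case $\Psi_{\bS}(z)=2zs_4+z^2s_2^2$.
\end{example}

\begin{thm}[Bounds for every matrix]\label{thm:each}
Let $X_1,\dots,X_n$ be independent random vectors with $\EX[X_iX_i^\top]=I_d$. Suppose that $0\le c_-\le c_+$ and that
\[
2c_-\|A\|_F^2\le\Var(X_i^\top AX_i)\le2c_+\|A\|_F^2\qquad\text{for all $i$ and all symmetric }A .
\]
Then, for every positive semidefinite $\bS$,
\[
2\,\Psi_{\bS}\Big(\frac{c_-p}{en}\Big)\le\Var(V)\le\Psi_{\bS}\Big(\frac{2c_+p}{n}\Big).
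\]
For Gaussian vectors $c_-=c_+=1$, and neither of the constants $1/e$ and $2$ in the arguments of $\Psi_{\bS}$ can be improved.
\end{thm}

\begin{proof}
Let $\mathbf 1$ be the all-ones vector. Then $\Psi_{\bS}(z)+s_{2p}=\tr[((I_d+z\mathbf 1\mathbf 1^\top)\Lambda^2)^p]$. Choosing $z\mathbf 1\mathbf 1^\top$ in $q\ge1$ of the $p$ factors contributes $z^q\prod_is_{2k_i}$, where the $k_i$ are the cyclic distances between the chosen places. For a uniform $q$-subset and a uniform starting element, $k$ is a uniform composition of $p$. Therefore
\[
\Psi_{\bS}(z)=\sum_{q=1}^p\binom pq z^q\,\overline G_q .
\]

The orthogonal decomposition~\eqref{eq:hoeff} holds for the present vectors as well. Each $V_\gamma$ is a fixed linear functional of $Y_{\gamma_1}\otimes\dots\otimes Y_{\gamma_q}$, whose covariance operator is the tensor product of the covariance operators of the $Y_{\gamma_i}$. On symmetric matrices, each of these lies between $2c_-$ and $2c_+$ times the identity. In the Gaussian case it equals twice the identity. Hence
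\[
\sum_qc_-^q\Gamma_q\le\Var(V)\le\sum_qc_+^q\Gamma_q .
\]
By Theorem~\ref{thm:rep}, Lemma~\ref{lem:G} and~\eqref{eq:ab},
\[
T_q\binom pq\Big(\frac pn\Big)^q\overline G_q\le\Gamma_q\le\binom pq\Big(\frac{2p}n\Big)^q\overline G_q,
\qquad\text{where}\quad T_q=\frac{(p)_q\,(p-1)_{q-1}}{p^q\,(2p-q-1)_{q-1}} .
\]
Lemma~\ref{lem:T} below gives $T_q\ge2e^{-q}$, and both bounds follow.

For optimality, first let $n\to\infty$ with $\bS\ne0$ and $p$ fixed. Then $\Var(V)/\Psi_{\bS}(cp/n)\to2/c$, so the upper bound fails with any $c<2$ in place of $2$. Next take $\bS=I_d$ and $p\ge3$, so that $\Psi_{\bS}(z)=(1+zd)^p-1$. Let $d\to\infty$ and then $n\to\infty$. By~\eqref{eq:R1RI} the same ratio tends to $p!/(cp)^p$, which tends to $0$ as $p\to\infty$ if $c>1/e$.
\end{proof}

\begin{lem}\label{lem:T}
For $1\le q\le p$ we have $T_q\ge2e^{-q}$.
\end{lem}

\begin{proof}
We have $T_1=1$ and, for $q<p$,
\[
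\frac{T_{q+1}}{T_q}=\frac{(p-q)(2p-q-1)}{2p\,(2p-2q-1)}\ge\frac{2p-q}{4p}.
\]
The function $\psi(u)=\log((2-u)/4)$ is decreasing on $[0,1]$, has integral $-1$, and satisfies $\psi(0)=-\log2$. Thus
$\log(T_q/2)\ge\sum_{i=0}^{q-1}\psi(i/p)\ge\sum_{i=0}^{q-1}\psi(i/q)\ge-q$.
\end{proof}

\begin{thm}[Worst case, all parameters]\label{thm:worst}
For all $n\ge p\ge2$ and $d\ge2$,
\[
\max\{R_1,R_I\}\le R\le6b_1+66H\le3R_1+66R_I .
\]
In particular,
\begin{equation}\label{eq:closed}
R\le\frac{6p^2}{n}\Big(1+\frac pn\Big)^{p-1}+\frac{66}{d^2}\Big[\Big(1+\frac{p(d+1)}{n}\Big)^p-1-\frac{p^2(d+1)}{n}\Big].
\end{equation}
\end{thm}

\begin{proof}
Normalize $s_p=1$. Then $D_1=b_1s_{2p}\le b_1$, and $D_j\le b_jd^{j-2}+L_j$ for $j\ge2$. By Lemma~\ref{lem:L},
\[
\sum_jD_j\le b_1+H+2(b_1+16H)=3b_1+33H .
\]
Theorem~\ref{thm:rep} gives $\Var(V)\le2\sum_jD_j$, and we have seen that $2b_1\le R_1$ and $H\le R_I$. For~\eqref{eq:closed}, insert $a_q\le\binom pq(p/n)^q$ into $b_1=\sum_qqa_q$ and $H\le d^{-2}\sum_{q\ge2}a_q(d+1)^q$.
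\end{proof}

\begin{cor}[Number of vectors]\label{cor:size}
For $0<\eps\le1$ put
\[
n_1=\frac{p^2}{\eps^2},\qquad n_2=p\Big(1+\frac{p}{\log d}\Big)\frac{d^{1-2/p}}{\eps^{2/p}} .
\]
There are absolute constants $c,C>0$ such that $R\le\eps^2$ if $n\ge C(n_1+n_2)$, and $R>\eps^2$ if $p\le n<c(n_1+n_2)$. For vectors with independent entries of mean $0$, variance $1$ and fourth moment at most $\kappa$, the relative variance is at most $\eps^2$ if $n\ge C\kappa(n_1+n_2)$.
\end{cor}

\begin{proof}
All implied constants in this proof are absolute. Since $R\ge2\delta$, the condition $n\ge2n_1$ is necessary for $R\le\eps^2$. If $n\ge Cn_1$ with $C$ large, the first term of~\eqref{eq:closed} is at most $\eps^2/2$.

Suppose that $\eps^2d\le1$. Then $d^{1-2/p}\eps^{-2/p}\le\eps^{-2}$, so $n_2=O(n_1)$. For $n\ge Cn_1$ we have $\delta(d+1)\le1$, so the second term of~\eqref{eq:closed} is $O(\delta^2)$, hence at most $\eps^2/2$. This settles both directions.

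Suppose that $\eps^2d>1$, and put $Z=\eps^2d^2\in(d,d^2]$. Since $(1-e^{-u})^{-1}\asymp1+1/u$ for $u>0$, we have $n_2\asymp pd/(Z^{1/p}-1)$. Thus $n\ge Cn_2$ implies $p(d+1)/n\le(Z^{1/p}-1)/132$. By convexity, $(1+p(d+1)/n)^p-1\le Z/132$, so the second term of~\eqref{eq:closed} is at most $\eps^2/2$. Conversely, if $R\le\eps^2$, then Theorem~\ref{thm:each} with $\bS=I_d$ gives
\[
\Big(1+\frac{pd}{en}\Big)^p\le1+\frac Z2\le Z .
\]
This forces $n\ge pd/(e(Z^{1/p}-1))\asymp n_2$.

For independent entries, $\Var(X_i^\top AX_i)\le\max\{2,\kappa-1\}\|A\|_F^2$, so we may take $c_+=\kappa$. If $n\ge2e\kappa n'$ and $n'\ge p$, Theorem~\ref{thm:each} bounds the variance by $\Psi_{\bS}(p/(en'))$, and hence by the variance for $n'$ Gaussian vectors. Enlarging $C$ gives the last assertion.
\end{proof}

\subsection{Asymptotics of the Worst Case}

Recall from~\eqref{eq:main} that $\rho=\delta dt^2/(2p(1-t))$ and $\rho_*=\min\{\rho,\frac12\}$.

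\begin{thm}[Worst case, exact constant]\label{thm:sharp}
As $p^2/n\to0$, uniformly in $p\ge2$ and $d\ge2$,
\[
R=(1+o(1))\max\Big\{\frac{p^2}{n}\cdot\frac{2-\rho_*}{1-\rho_*},\ R_I\Big\}.
\]
For fixed $p$ and $n\to\infty$, uniformly in $d$,
\[
R=(1+o(1))\max\Big\{\frac{2p^2}{n},\ \frac{p!\,d^{p-2}}{n^p}\Big\}.
\]
\end{thm}

\begin{proof}
Consider any sequence of parameters with $\delta\to0$. By passing to subsequences, we may assume that each of $p$ and $d$ is constant or tends to infinity, and that $\rho$ converges in $[0,\infty]$. Put $M=\max\{\delta,H\}$. Since $H\le R_I\le R$, the first assertion follows from
\begin{equation}\label{eq:goal}
R=\max\Big\{\delta\Big(2+\frac{\rho_*}{1-\rho_*}\Big),\ H\Big\}+o(M).
\end{equation}

\emph{Step 1: negligible quantities.}
By~\eqref{eq:ab}, $b_j\asymp a_j\asymp\delta^j$ for each fixed $j\le p$, and $a_j\sim\delta^j/j!$ if $p\to\infty$. Also $x\sim p/n$ and $\EX_j[2^r;\,r\ge1]\le2(e^\delta-1)\to0$. For fixed integers $1\le h<K\le p$ and $2\le j<p$,
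\begin{align}
\delta^{h+1}d^{h(1-2/K)}&=\delta\,(\delta^Kd^{K-2})^{h/K}=O(\delta^{h/K}M)=o(M),\label{eq:N1}\\
\delta^jd^{j-2}&=(\delta^2)^{\frac1{j-1}}(\delta^{j+1}d^{j-1})^{\frac{j-2}{j-1}}=O(\delta^{\frac1{j-1}}M)=o(M).\label{eq:N2}
\end{align}
The quantity $p(1-t)\ge p\log d/(p+\log d)$ is bounded away from zero, and it tends to infinity when $p,d\to\infty$. If $p$ is constant, \eqref{eq:N1} and~\eqref{eq:N2} give
\begin{equation}\label{eq:fixed}
\delta\rho=o(M),\qquad H=\binom np^{-1}d^{p-2}+o(M).
\end{equation}
So the second assertion of the theorem also follows from~\eqref{eq:goal}.

If $d$ is constant or $p=2$, then $\rho=O(\delta)$ and $H=O(\delta^2)$. In these cases $\Gamma_q\le2^qa_qG_q$ gives $\Var(V)=2\delta s_{2p}+O(\delta^2)$ uniformly over $s_p=1$, and~\eqref{eq:goal} holds. From now on, $d\to\infty$ and $p\ge3$.

We claim that, if $p\to\infty$, then for each fixed $h\ge1$,
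\begin{equation}\label{eq:trunc}
\delta\rho^h\le\delta\rho_*^h+o(M).
\end{equation}
This is clear if $\lim\rho\le\frac12$. Otherwise, note that $y\sim pd/n=2\rho(1-t)t^{-2}\ge\rho(t^{-2}-1)$. There are thus constants $c<2$ and $\xi>0$ such that eventually $cy\ge(1+\xi\rho)(t^{-2}-1)$. Then
\[
\frac{(1+cy)^{p/2}}{d}\ge\big(1+\xi\rho(1-t^2)\big)^{p/2}\ge\binom{\lfloor p/2\rfloor}{h}\big(\xi(1-t^2)\big)^h\rho^h .
\]
The coefficient of $\rho^h$ tends to infinity, while $\delta$ times the left side is $O(M)$ by Lemma~\ref{lem:H}. Hence $\delta\rho^h=o(M)$, which proves~\eqref{eq:trunc}.

In Steps 2--4, let $\bS$ attain $R$, normalized by $s_p=1$. Put $\mu_\nu=\lambda_\nu^p$ and $\theta=s_{2p}^{1/2}=(\sum_\nu\mu_\nu^2)^{1/2}\le1$.

\emph{Step 2: the terms $D_1$ and $\Phi_q$.}
We have $D_1+\Phi_1=(b_1+a_1)\theta^2=2\delta\theta^2+o(\delta)$. The $\Phi_q$ with odd $q\ge3$ sum to $O(\delta^3)$. For even $q$ we have $2\le\alpha\le2p-2$, so~\eqref{eq:holder} gives
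\[
\Pi_\emptyset\le d^{|\alpha-p|/p}\le dt^2 .
\]
Even $q\ge4$ occur only if $p\ge4$, and they contribute $O(\delta^4d)=o(M)$ by~\eqref{eq:N1} with $h=3$, $K=4$. If $p$ is constant, then $\Phi_2\le\delta^2dt^2=o(M)$ by~\eqref{eq:N1} with $h=1$, $K=p$.

Let $p\to\infty$ and $q=2$, so that $\alpha-p=k_1-m_1$. Given the list $\gamma$, the variables $k_1-1$ and $m_1-1$ have the same hypergeometric law, with $p-2$ draws. By Hoeffding's inequality~\cite[Section 6]{H63}, a hypergeometric variable with at most $p$ draws deviates from its mean by more than $u$ with probability at most $2e^{-2u^2/p}$. Hence $\PR_2(|k_1-m_1|>p/2)\le4e^{-p/8}$, and
\[
\Phi_2\le\delta^2d^{1/2}+4e^{-p/8}\delta^2dt^2\le\delta^2d^{1/2}+8pe^{-p/8}\delta\rho=o(M)
\]
by~\eqref{eq:N1} and~\eqref{eq:trunc}. In all cases,
\begin{equation}\label{eq:S2}
D_1+\sum_q\Phi_q=2\delta\theta^2+o(M).
\end{equation}

\emph{Step 3: no gap exceeds $p$.}
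Let $\varphi=d^{-1/2}(\sum_\nu\mu_\nu^{2/3})^{3/2}$. The power mean inequality gives $s_a\le d(\varphi/d)^{a/p}$ for $0<a\le2p/3$. So $\prod_{i=1}^js_{\ell_i}\le\varphi^2d^{j-2}$ when all gaps are at most $2p/3$.

At most $d^{1/2}$ of the $\mu_\nu$ exceed $d^{-1/2}$; let $w$ be their sum. Then $\theta^2\le w^2+d^{-1/2}$. H\"older's inequality, applied separately to these $\mu_\nu$ and to the others, gives $\varphi^{2/3}\le d^{-1/6}+(1-w)^{2/3}$. Therefore $\varphi\le1-\theta+o(1)$.

A gap larger than $2p/3$ requires some $k_i$ or $m_i$ to exceed $p/3$. This is impossible if $j=p$. In general, by Lemma~\ref{lem:gaps}, its probability given $r$ is at most
\[
2j\binom{p-1-\lfloor p/3\rfloor}{j-1}\binom{p-1}{j-1}^{-1}\le2j\,(3/4)^{j-1},
\]
because $\lfloor p/3\rfloor\ge(p-1)/4$ for $p\ge3$. The triples whose largest gap lies in $(2p/3,p]$ thus contribute at most $\sum_{2\le j<p}2j(3/4)^{j-1}b_jd^{j-2}$ to $\sum_jD_j$. Each fixed term is $o(M)$ by~\eqref{eq:N2}, and the terms with $j>j_0$ sum to at most $H\sup_{j>j_0}2j(3/4)^{j-1}$. The whole sum is therefore $o(M)$, and
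\begin{equation}\label{eq:S3}
\sum_{j\ge2}(D_j-L_j)\le(1-\theta)^2H+o(M).
\end{equation}

\emph{Step 4: one gap exceeds $p$.}
Fix $j=h+1\ge2$. If $p$ is constant, then~\eqref{eq:long}, $N\ge2h$ and~\eqref{eq:N1} give $L_j=O(\delta^{h+1}d^{h(1-2/p)})=o(M)$.

Let $p\to\infty$. When $p<\ell_j<3p/2$, the product in~\eqref{eq:long} is at most $d^{h-1/2}$. This range contributes $o(M)$, by~\eqref{eq:N1} with $K=4h$. When $\ell_j\ge3p/2$, the Cauchy--Schwarz inequality gives $s_{\ell_j}\le\sum_\nu\mu_\nu^{3/2}\le\theta$. Hence
\[
L_j\le\theta\,j\,a_j\,d^h\,\EX_j[2^rt^N]+o(M).
\]
Use the second bound in~\eqref{eq:gf} on $\{r=0\}$ and the first on $\{r\ge1\}$. For fixed $h$, the first is at most a constant multiple of the second, and $\EX_j[2^r;\,r\ge1]\to0$. It follows that
\[
\EX_j[2^rt^N]\le(1+o(1))\,h!\,\Big(\frac{t^2}{2p(1-t)}\Big)^h .
\]
Thus $L_j\le(1+o(1))\theta\delta\rho^h+o(M)\le\theta\delta\rho_*^h+o(M)$, by~\eqref{eq:trunc}. Lemma~\ref{lem:L} dominates $L_j/M$ by a summable sequence, so we may sum over $j$. In both cases,
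\begin{equation}\label{eq:S4}
\sum_{j\ge2}L_j\le\theta\,\delta\,\frac{\rho_*}{1-\rho_*}+o(M).
\end{equation}
Adding~\eqref{eq:S2}, \eqref{eq:S3} and~\eqref{eq:S4} gives
\[
R\le\theta\,\delta\Big(2+\frac{\rho_*}{1-\rho_*}\Big)+(1-\theta)H+o(M),
\]
which is the upper bound in~\eqref{eq:goal}.

\emph{Step 5: the lower bound.}
We know that $R\ge\max\{2\delta,H\}$. By~\eqref{eq:fixed}, this suffices if $p$ is constant. Let $p\to\infty$, fix $\eta\in(0,1)$, and take
\[
\bS=\operatorname{diag}(1,u,\dots,u),\qquad u=\eta^{1/p}t .
\]
Then $s_p\le1+\eta$ and $s_a\ge\max\{1,(d-1)u^a\}$. Also $u\sim t$, and $1-u\sim1-t$ because $t-u=O(1/p)=o(1-t)$.

Fix $j=h+1\ge2$ and put $g=\lfloor(p-1)/h\rfloor$, so that $u^{g-1}\le d^{-(g-1)/p}\to0$. In $D_j$, keep only the triples with $r=0$ in which $h$ of the gaps are at most $g$. The remaining gap then exceeds $p$, so its $j$ possible positions give disjoint events. By Lemma~\ref{lem:gaps},
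\[
D_j\ge j\,a_j\,\PR_j(r=0)\binom{2p-j-1}{h}^{-1}\Big((d-1)\sum_{a=2}^gu^a\Big)^h=(1+o(1))\,\delta\rho^h .
\]
Moreover $D_1+\Phi_1\ge2\delta$, and all terms in Theorem~\ref{thm:rep} are nonnegative. For every fixed $h_0$ we obtain
\[
R\ge\frac{1-o(1)}{(1+\eta)^2}\;\delta\Big(2+\sum_{h=1}^{h_0}\rho_*^h\Big).
\]
Letting $h_0\to\infty$ and $\eta\to0$ proves~\eqref{eq:goal}.
\end{proof}

\begin{example}
The factor involving $\rho_*$ cannot be replaced by $2$. Fix $0<c<1$, and let $d\to\infty$ with $p/\log d\to\infty$ and $n=\lceil p^2d/(c\log d)\rceil$. Then $\rho\to c/2$ and $R_1\sim2\delta$. By~\eqref{eq:R1RI},
\[
R_I\le d^{-2}e^{\delta(d+1)}+\delta/d+O(\delta^2)=o(\delta).
\]
Theorem~\ref{thm:sharp} gives
\[
\frac{R}{\max\{R_1,R_I\}}\longrightarrow\frac{4-c}{4-2c},
\]
and this limit approaches $3/2$ as $c\to1$. In this regime the matrices of Step~5 with small $\eta$ are nearly extremal, while rank one and the identity are not.
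\end{example}

\end{document}
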